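# Slowest Trajectories and Summable Stepsizes in Proximal Iterations for Tame Convex Functions with a Polytope of Minimizers

Claude

*Autonomous unpublished manuscript*

Let $f$ be a convex function on $\mathbf{R}^m$ which is definable in an o-minimal structure and whose minimizers form a polytope. We prove that, for arbitrary stepsizes, its slowest proximal sequence near the minimizers behaves like the scalar proximal sequence of its growth function, up to a constant factor in the stepsizes and in the distances. The factor is arbitrarily close to 1 if the minimizer is unique. For these functions, summable stepsizes can lead to a minimizer from all nearby points if and only if an Osgood integral converges. When $f$ is also semialgebraic we determine all the stepsizes that do so, by a condition of Brjuno type. Examples show that neither hypothesis on $f$ can be dropped.

## Introduction

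Let $f$ be a proper lower-semicontinuous convex function on a real Hilbert space $H$. We assume that $\mathcal{S}=\operatorname{Argmin} f$ is nonempty and different from the effective domain $D_f$, and that $\min f=0$. Write $P$ for the projection onto $\mathcal{S}$ and $d(x)=\|x-Px\|$. A point $x_0\in H$ and positive stepsizes $\{\lambda_n\}$ generate the *proximal sequence*

$$y_n:=\frac{x_{n-1}-x_n}{\lambda_n}\in\partial f(x_n),\qquad n\ge1. \tag{1}$$

Put $\sigma_n=\lambda_1+\dots+\lambda_n$ and $\sigma_0=0$. If $\sigma_n\to\infty$, then $f(x_n)\to0$ (see [12]). If $\sigma_n\to\sigma<\infty$, the sequence converges, but its limit need not be a minimizer. We call the stepsizes *attaining* if $d(x_n)\to0$ whenever $d(x_0)$ is small enough.

In his study of diagonal proximal iterations, Peypouquet [17, Section 3] asked when $\mathcal{S}$ can be reached with summable stepsizes, and settled two extreme cases. It cannot be reached if $f$ has a Lipschitz gradient near $\mathcal{S}$. It can be reached under the condition used for finite termination in [10] and [18]:

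(B) there is $r>0$ such that $f(x)\ge r\,d(x)$ for all $x$.

Between these cases the natural quantity is the *growth function*

$$\omega(s)=\inf\{f(x)\mid d(x)=s\}.$$

It is well known that lower bounds on $\omega$, or the related Łojasiewicz inequalities, give upper bounds on $d(x_n)$ (see [16] and [1]). In [3] such bounds are expressed through a one-dimensional proximal sequence, an idea that we borrow. A full answer to the question also requires a lower bound on $d(x_n)$ for the given function. The optimality results we know of concern one-dimensional or radial examples ([2], [11]), or derive an error bound from a contraction that holds at every step and from every point ([11], [15]). They do not show that a given $f$ has even one slow sequence. The points where $\omega$ is nearly attained may fill a thin curved region, and every trajectory may leave it. In continuous time, extinction for homogeneous functions is studied in [6], and limiting directions for analytic and definable $\mathcal{C}^1$ functions are obtained in [14] and [8].

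Our main result, Theorem 1.6, gives this lower bound for two classes: definable functions on $\mathbf{R}^m$ for which $\mathcal{S}$ is a polytope, and coercive homogeneous functions on $H$. There is one starting point whose proximal sequence is, up to a constant factor in the stepsizes and the distances, as slow as the scalar one for *every* choice of stepsizes and at *every* iteration. No smoothness is required. For these two classes we deduce the following:

- With constant stepsizes, quadratic growth is necessary for all proximal sequences to converge linearly, even if each has its own rate.
- Summable attaining stepsizes exist if and only if $\int_0 s\,ds/\omega(s)<\infty$.
- If $\omega(s)\sim\mu s^p$ with $1<p<2$, summable stepsizes are attaining if and only if they can be grouped into consecutive blocks whose sums $\Lambda_j$ satisfy $\sum_j(p-1)^j\log(1/\Lambda_j)<\infty$.

The last series has the form of Brjuno's condition for small divisors [5]. It shows that the answer does not depend on $\sigma$ alone.

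Section 1 contains the comparison with the scalar sequence. Rates for constant stepsizes are derived in Section 2, and summable stepsizes are treated in Section 3. In Section 4 we prove that (B) is necessary for finite termination for every convex function on $\mathbf{R}^m$ with polyhedral $\mathcal{S}$, and we give the examples that delimit our hypotheses.

## 1. Comparison with a scalar proximal sequence

The subdifferential inequality shows that $x_n$ is the projection of $x_{n-1}$ onto a sublevel set:

$$\langle y_n,u-x_n\rangle\le0\quad\text{and}\quad\|x_{n-1}-x_n\|\le\|x_{n-1}-u\|\qquad\text{if } f(u)\le f(x_n). \tag{2}$$

Thus $d(x_n)$ and $\|x_n-z\|$ are nonincreasing for $z\in\mathcal{S}$, and $d(x_n)\to0$ means that $x_n$ converges strongly to a minimizer. We also have $\lambda_n\|y_n\|^2\le f(x_{n-1})-f(x_n)$. By the Cauchy–Schwarz inequality,

$$\|x_k-x_n\|^2\le(\sigma_k-\sigma_n)f(x_0)\qquad\text{for }k>n. \tag{3}$$

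A *profile* is a convex $\mathcal{C}^1$ function $\psi:[0,\bar s]\to\mathbf{R}_+$ that vanishes exactly at $0$. For $s_0\in(0,\bar s]$ and $\kappa>0$, let $s_n=s_n(\kappa)$ be the proximal sequence of $\psi$ on $[0,\bar s]$ that starts at $s_0$ and has stepsizes $\kappa\lambda_n$. It is characterized by $s_n\ge0$ and

$$s_{n-1}\le s_n+\kappa\lambda_n\psi'(s_n),\qquad\text{with equality if }s_n>0. \tag{4}$$

**Lemma 1.1.** *Let $\{b_n\}\subset[0,\bar s]$.*

i) *If $b_0\ge s_0$ and $b_{n-1}\le b_n+\kappa\lambda_n\psi'(b_n)$ for all $n\ge1$, then $b_n\ge s_n(\kappa)$.*

ii) *If $b_0\le s_0$ and $b_{n-1}\ge b_n+\kappa\lambda_n\psi'(b_n)$ whenever $b_n>0$, then $b_n\le s_n(\kappa)$.*

*In particular, $s_n(\kappa)$ is nonincreasing in $\kappa$.*

**Proof.** Use (4), induction and the strict monotonicity of $s\mapsto s+\kappa\lambda_n\psi'(s)$. □

The upper bound is elementary. We state it for the inexact diagonal sequences of [17], where (1) is replaced by $y_n\in\partial_{\varepsilon_n}f_n(x_n)$ and $\partial_\varepsilon$ is the $\varepsilon$-subdifferential.

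**Proposition 1.2.** *Let $\psi$ be a profile with $\psi\le\omega$ on $[0,\bar s]$, let $2s_0\le\bar s$, and write $s_n=s_n(1/8)$. Suppose that $f_n\ge f-\eta_n$ on $H$ and $f_n\le\eta_n$ on $\mathcal{S}$, where $\varepsilon_n,\eta_n\ge0$ and*

$$\varepsilon_n+2\eta_n\le\tfrac12\psi(2s_n).$$

*Then every inexact diagonal proximal sequence with $d(x_0)\le2s_0$ satisfies $d(x_n)\le2s_n$ for all $n$.*

**Proof.** Let $n$ be the first index with $a:=d(x_n)>2s_n$, and set $b=f(x_n)-\varepsilon_n-2\eta_n$. If $s_n>0$, convexity on the segment $[Px_n,x_n]$ gives $f(x_n)\ge a\psi(2s_n)/(2s_n)$, so that

$$b\ge\frac{a\,\psi(2s_n)}{4s_n}\ge\frac{a\,\psi'(s_n)}{4}.$$

If $s_n=0$, then $b=f(x_n)\ge a\psi'(0)$, and again $b\ge a\psi'(s_n)/4$.

For all $z\in\mathcal{S}$ we have $\langle y_n,x_n-z\rangle\ge b$. In particular $\|y_n\|\ge b/a$. Taking $z=Px_{n-1}$ we get

$$d(x_{n-1})^2=\|x_n-z\|^2+2\lambda_n\langle y_n,x_n-z\rangle+\lambda_n^2\|y_n\|^2\ge(a+\lambda_nb/a)^2.$$

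Hence $d(x_{n-1})>2s_n+\lambda_n\psi'(s_n)/4\ge2s_{n-1}$, a contradiction. □

**Remark 1.3.** The diagonal case with summable stepsizes was left unresolved in [17, Remark 3.4]. Under (B) we may take $\psi(s)=rs$ and $s_0=r\sigma/8$. Then $d(x_n)\le r(\sigma-\sigma_n)/4$, provided $d(x_0)\le r\sigma/4$ and $\varepsilon_n+2\eta_n\le r^2(\sigma-\sigma_n)/8$.

The order of this tolerance cannot be improved. Take $f(x)=|x|$ and $f_n(x)=(|x|-\eta_n)_+$ on $\mathbf{R}$, with $\eta_n\downarrow0$ and $\varepsilon_n=0$. For $x_0>0$ the limit is at least $\min\{x_0,\eta_n\}-(\sigma-\sigma_n)$ for every $n$. It is positive if $\eta_n>\sigma-\sigma_n$ infinitely often. □

From now on all sequences are given by (1). The word *definable* refers to an o-minimal structure over the real field. It covers semialgebraic functions, as well as those built from them with $\exp$ and $\log$. We use the following facts from [9]. Definability is preserved by first-order formulas, and a definable family of nonempty sets has a definable selection. A definable function of $s>0$ is $\mathcal{C}^2$, monotone and of constant sign near $0$. If it is positive and semialgebraic, it is equivalent to $\mu s^p$ for some $\mu>0$ and some rational $p$.

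**Hypothesis $\mathbf{H_1}$:** $H=\mathbf{R}^m$, the epigraph of $f$ is definable and $\mathcal{S}$ is a polytope, possibly a single point.

**Hypothesis $\mathbf{H_2}$:** $f$ is positively homogeneous of degree $p\ge1$ and $\inf_{\|x\|=1}f(x)>0$.

Under $\mathbf{H_2}$ we have $\mathcal{S}=\{0\}$ and $\omega(s)=\omega(1)s^p$. Under $\mathbf{H_1}$ the infimum defining $\omega(s)$ is attained, so it is positive for $s>0$. Convexity along the segments $[Px,x]$ shows that $\omega(s)/s$ is nondecreasing and finite for small $s$. This excludes $\omega''<0$ near $0$, so $\omega''\ge0$ there. In both cases $\omega$ is a profile on some interval $[0,\bar s]$, and we take $\psi=\omega$ in (4).

For $f(x)\le\omega(\bar s)$ define the *height* $h(x)=\omega^{-1}(f(x))$. Then $d(x)\le h(x)$, and the flattest points are those where the ratio $d/h$ is largest. We shall see that this ratio can only decrease by a small total amount along a proximal sequence, because the rescaled sublevel sets have bounded variation. The next lemma is a form of the talweg argument of [13] and [7].

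**Lemma 1.4.** *Let $A\subset(0,\bar s]\times\mathbf{R}^k$ be definable, bounded and relatively closed, with nonempty fibers $A(s)$. There is a nondecreasing $\mathcal{C}^1$ function $v$, with $v(s)\to0$ and $sv'(s)\to0$ as $s\to0$, such that*

$$\operatorname{dist}(a,A(t))\le|v(s)-v(t)|$$

*for all sufficiently small $s,t>0$ and all $a\in A(s)$.*

**Proof.** For $a\in A(s)$ set $\nu(s,a)=\limsup_{t\to s}\operatorname{dist}(a,A(t))/|t-s|$, and let $M(s)=\sup_{a\in A(s)}\nu(s,a)\in[0,\infty]$. Select a definable curve $\gamma(s)\in A(s)$ with $\nu(s,\gamma(s))\ge\min\{M(s)/2,1/s\}$. Near $0$ its coordinates are $\mathcal{C}^1$, monotone and bounded. The function $w(s)=\sum_i|\gamma_i(s)-\gamma_i(0^+)|$ therefore satisfies

$$w'(s)\ge\|\gamma'(s)\|\ge\nu(s,\gamma(s)).$$

The definable function $sw'(s)$ has a limit at $0$, which must be $0$ since $w'$ is integrable. So $M\le2w'$ near $0$, and $v(s)=2w(s)+s$ satisfies $M<v'$.

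Fix small $s,t$ and $a\in A(s)$. Let $I$ be the set of $\tau$ between $s$ and $t$ for which $\operatorname{dist}(a,A(\tau))\le|v(s)-v(\tau)|$. It contains $s$, and it is closed because $A$ is bounded and relatively closed. Let $\tau$ be the point of $I$ nearest to $t$. If $\tau\ne t$, apply $\nu(\tau,a')<v'(\tau)$ to a point $a'\in A(\tau)$ nearest to $a$. This produces points of $I$ nearer to $t$. Hence $t\in I$. □

**Lemma 1.5.** *Assume $\mathbf{H_1}$ or $\mathbf{H_2}$. There are $z\in\mathcal{S}$ and $c\in(0,1]$ with the following property. For each $\varepsilon\in(0,c)$ and all sufficiently small $\delta>0$, there is a nondecreasing function $v:(0,2\delta]\to[0,\varepsilon]$ with $v(s)-v(t)\le\varepsilon\log(s/t)$ for $t<s$, such that, setting*

$$V=\{x\mid\|x-z\|\le\delta,\ 0<h(x)\le\delta,\ d(x)\ge c\,h(x)/2\},$$

i) *for each $s\in(0,\delta]$ there is $x$ with $Px=z$, $h(x)\le s$ and $d(x)\ge(c-\varepsilon)s$;*

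ii) *for $x\in V$ and $t\in(0,2\delta]$ there is $u=u(x,t)$ with $f(u)\le\omega(t)$ and*

$$\Big\|u-Px-\frac{t}{h(x)}(x-Px)\Big\|\le t\,|v(h(x))-v(t)|;$$

iii) *$Px'+(Px'-Px)/\varepsilon\in\mathcal{S}$ for all $x,x'\in V$.*

*If $\mathcal{S}$ is a singleton, then $c=1$ and* ii) *holds for every $x$ with $0<h(x)\le\delta$.*

**Proof.** Under $\mathbf{H_2}$ take $z=0$, $c=1$ and $v=0$.

Assume $\mathbf{H_1}$. For each nonempty face $F$ of $\mathcal{S}$, including $\mathcal{S}$ itself, pick $z_F\in\operatorname{ri}F$. Let $K_F$ be the normal cone to $\mathcal{S}$ at the points of $\operatorname{ri}F$, and set

$$\rho_F(s)=\max\{\|w\|\mid w\in K_F,\ f(z_F+w)\le\omega(s)\}\le s.$$

The limit $c_F=\lim_{s\to0}\rho_F(s)/s$ exists by definability. There is $\theta\in(0,1)$ such that $z_F\in\theta q+(1-\theta)F$ for every face $F$ and every $q\in F$. If $Px\in\operatorname{ri}F$, then $z_F+\theta(x-Px)\in\theta x+(1-\theta)\mathcal{S}$, and convexity gives

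$$\theta\,d(x)\le\rho_F(h(x)). \tag{5}$$

For every small $s$ there is $x$ with $d(x)=h(x)=s$, so some $c_F$ is positive. Choose $F$ maximal for inclusion with $c_F>0$, and set $z=z_F$ and $c=c_F$. This gives i).

Every point of $\mathcal{S}$ near $z$ lies in the relative interior of a face $G\supset F$, and $c_G=0$ unless $G=F$. By (5) applied to $G$, for small $\delta$ we have $Px\in\operatorname{ri}F$ for all $x\in V$. Since $\|Px-z\|\le\delta$, this gives iii).

Take $R>0$ with $\operatorname{aff}F\cap\overline B(z,2R)\subset\operatorname{ri}F$, and put $Q=\operatorname{aff}F\cap\overline B(z,R)$. The sets

$$A(s)=\{(q,e)\in Q\times K_F\mid f(q+se)\le\omega(s)\}\subset Q\times\overline B(0,1)$$

satisfy the assumptions of Lemma 1.4. Let $v_0$ be the function it provides.

Let $x\in V$, $s=h(x)$, $q=Px$ and $e=(x-q)/s$. Then $(q,e)\in A(s)$, so there is $(q',e')\in A(t)$ within distance $\Delta=|v_0(s)-v_0(t)|$ of $(q,e)$. Prolonging the segment from $q'$ to $q$ by the length $R$, we can write $q=(1-\beta)q'+\beta q''$ with $q''\in F$, $\beta\in[0,1)$ and $\beta\le\Delta/R$. The point

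$$u=(1-\beta)(q'+te')+\beta q''=q+(1-\beta)te'$$

satisfies $f(u)\le\omega(t)$ and $\|u-q-te\|\le t(1+1/R)\Delta$. Thus ii) holds with $v=(1+1/R)v_0$, which has the required bounds when $\delta$ is small.

If $\mathcal{S}$ is a singleton, then $K_F=\mathbf{R}^m$ and $\rho_F(s)=s$, and the condition $d(x)\ge c\,h(x)/2$ is not needed. □

**Theorem 1.6.** *Assume $\mathbf{H_1}$ or $\mathbf{H_2}$. There are $\kappa>1$ and $\delta>0$ such that the following holds for every $s_0\in(0,\delta]$.*

i) *For every $x_0$ with $f(x_0)\le\omega(s_0)$, all stepsizes and all $n$,*

$$d(x_n)\le\kappa\,s_n(1/\kappa).$$

ii) *There is a point $x_0$ with $f(x_0)\le\omega(s_0)$ such that, for all stepsizes and all $n$,*

$$d(x_n)\ge s_n(\kappa)/\kappa.$$

*If $\mathcal{S}$ is a singleton, $\kappa$ can be any number greater than $1$, with $\delta$ depending on $\kappa$. In that case we also have $f(x_n)\le\omega(s_n(1/\kappa))$ in* i).

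**Proof.** Apply Lemma 1.5 with $\varepsilon\le c^2/10$, so that $\gamma:=(c-2\varepsilon)^2-4\varepsilon\in(0,1)$, and take $\delta\le\gamma\bar s/2$. If part ii) of that lemma applies to $x$ and $0<t<h=h(x)$, then

$$\|x-u(x,t)\|\le\Big(1-\frac th\Big)d(x)+t\big(v(h)-v(t)\big)\le(1+\varepsilon)(h-t), \tag{6}$$

because $d(x)\le h$ and $t\log(h/t)\le h-t$.

We begin with ii). Let $x_0$ be given by Lemma 1.5 i) with $s=s_0$. Fix any stepsizes and write $a_n=d(x_n)$, $h_n=h(x_n)$.

*Step 1: the sequence stays in $V$ as long as it is outside $\mathcal{S}$.* We have $x_0\in V$. Suppose $x_{n-1}\in V$ and $h_n>0$. By (2) and the first inequality in (6), with $t=h_n$,

$$a_n\ge a_{n-1}-\|x_{n-1}-x_n\|\ge h_n\Big(\frac{a_{n-1}}{h_{n-1}}-v(h_{n-1})+v(h_n)\Big).$$

So $a_n/h_n-v(h_n)$ does not decrease. Also $h_n\le\delta$ and $\|x_n-z\|\le\|x_0-z\|\le\delta$. By induction, $x_n\in V\cup\mathcal{S}$ and

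$$a_n\ge(c-2\varepsilon)h_n\qquad\text{for all }n. \tag{7}$$

Moreover,

$$\lambda_n\|y_n\|\le(1+\varepsilon)(h_{n-1}-h_n). \tag{8}$$

This follows from (2) and (6) if $h_n>0$, and from $\lambda_n\|y_n\|\le a_{n-1}$ if $h_n=0$.

*Step 2: the velocity toward $\mathcal{S}$.* Let $x_{n-1}\in V$. Put $q=Px_{n-1}$, $q'=Px_n$, $w=x_{n-1}-q$ and $w'=x_n-q'$. We claim that

$$\frac{\langle y_n,w\rangle}{h_{n-1}}\le(1+\varepsilon)\,\omega'(h_n)+3\varepsilon\|y_n\|. \tag{9}$$

Assume first that $h_n>0$. For $t$ slightly larger than $h_n$, the subdifferential inequality at the point $u(x_n,t)$ gives

$$\omega(t)-\omega(h_n)\ge\Big(\frac t{h_n}-1\Big)\langle y_n,w'\rangle-\varepsilon t\log(t/h_n)\,\|y_n\|.$$

Dividing by $t-h_n$ and letting $t\downarrow h_n$ we obtain

$$\langle y_n,w'\rangle\le h_n\big(\omega'(h_n)+\varepsilon\|y_n\|\big).$$

Next apply (2) to $u(x_{n-1},h_n)$ and to the point $q'+(q'-q)/\varepsilon$ of $\mathcal{S}$. This yields, respectively,

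$$\frac{h_n}{h_{n-1}}\langle y_n,w\rangle\le\langle y_n,w'\rangle+\langle y_n,q'-q\rangle+\varepsilon h_n\|y_n\|\qquad\text{and}\qquad\langle y_n,q'-q\rangle\le\varepsilon\langle y_n,w'\rangle.$$

The last three inequalities imply (9).

If $h_n=0$, then $x_n=q$ by (2). The subdifferential inequality at $u(x_{n-1},t)$ gives $t\langle y_n,w\rangle/h_{n-1}\le\omega(t)+\varepsilon t\|y_n\|$. Dividing by $t$ and letting $t\downarrow0$ we get (9) again.

*Step 3: comparison.* The function $d$ is convex, with gradient $w/a_{n-1}$ at $x_{n-1}$. Hence $0\le a_{n-1}-a_n\le\lambda_n\langle y_n,w\rangle/a_{n-1}$. Combining this with (7), (8) and (9) we find

$$(c-2\varepsilon)(a_{n-1}-a_n)\le(1+\varepsilon)\lambda_n\omega'(h_n)+4\varepsilon(h_{n-1}-h_n).$$

This also holds, trivially, if $x_{n-1}\in\mathcal{S}$. Define

$$b_n=\frac{(c-2\varepsilon)a_n-4\varepsilon h_n}{\gamma}.$$

By (7) we have $h_n\le b_n\le a_n/\gamma\le\bar s$. The choice of $x_0$ gives $b_0\ge s_0$. Since $\omega'$ is nondecreasing,

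$$b_{n-1}\le b_n+\frac{1+\varepsilon}{\gamma}\lambda_n\omega'(b_n).$$

Lemma 1.1 now gives $a_n\ge\gamma b_n\ge s_n(\kappa)/\kappa$ for every $\kappa\ge(1+\varepsilon)/\gamma$. This proves ii).

Part i) follows from Proposition 1.2 as soon as $\kappa\ge8$.

Finally, let $\mathcal{S}$ be a singleton. Then $c=1$, so $(1+\varepsilon)/\gamma\to1$ as $\varepsilon\to0$. Inequality (8) now holds for every sequence with $h_0\le s_0$. If $0<t<h_n$, (6) gives

$$\omega(h_n)-\omega(t)\le\langle y_n,x_n-u(x_n,t)\rangle\le(1+\varepsilon)(h_n-t)\|y_n\|.$$

So $\omega'(h_n)\le(1+\varepsilon)\|y_n\|$, and (8) yields $h_{n-1}\ge h_n+(1+\varepsilon)^{-2}\lambda_n\omega'(h_n)$ whenever $h_n>0$. By Lemma 1.1, $d(x_n)\le h_n\le s_n(1/\kappa)$ for every $\kappa\ge(1+\varepsilon)^2$. □

The ratio $d/h$ of Step 1 plays the role of the control function in [14] and of the Rayleigh quotient in [6]. Here the projection property (2) replaces differentiation along the trajectory, which is why steps of any size are allowed.

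## 2. Consequences for the rate of convergence

Theorem 1.6 shows that the classical rates are optimal for each function that satisfies our hypotheses.

**Corollary 2.1.** *Assume $\mathbf{H_1}$ or $\mathbf{H_2}$, let $\lambda_n\equiv\lambda$, and set $\ell=\lim_{s\to0}2\omega(s)/s^2\in[0,\infty]$.*

i) *We have $\limsup_n d(x_n)^{1/n}<1$ for every $x_0$ if and only if $\ell>0$.*

ii) *If $\mathcal{S}$ is a singleton, then*

$$\sup_{x_0}\limsup_{n\to\infty}d(x_n)^{1/n}=\frac1{1+\lambda\ell}.$$

iii) *If $\mathcal{S}$ is a singleton and $\omega(s)\sim\mu s^p$ with $\mu>0$ and $p>2$, then*

$$\sup_{x_0}\limsup_{n\to\infty}\sigma_n^{p/(p-2)}f(x_n)=\mu\big(p(p-2)\mu\big)^{-p/(p-2)}.$$

*In* ii) *and* iii) *one may replace $\limsup$ by $\liminf$.*

**Proof.** Since $f(x_n)\to0$, Theorem 1.6 i) applies to a tail of every proximal sequence. The limit of $\omega'(s)/s$ at $0$ exists, and it equals $\ell$ by l'Hôpital's rule. By (4), for every $\kappa>0$ we have $s_n(\kappa)\to0$ and $s_n(\kappa)^{1/n}\to1/(1+\kappa\lambda\ell)$. This gives i), and ii) follows by letting $\kappa\to1$.

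In case iii), convexity gives $\omega'(s)\sim p\mu s^{p-1}$. By (4),

$$s_n(\kappa)^{2-p}-s_{n-1}(\kappa)^{2-p}\to p(p-2)\mu\kappa\lambda,$$

so $s_n(\kappa)^{2-p}\sim p(p-2)\mu\kappa\sigma_n$. Use the bound on the values in Theorem 1.6 i), and $f(x_n)\ge\omega(d(x_n))$ together with Theorem 1.6 ii). Then let $\kappa\to1$. □

## 3. Summable stepsizes

We now answer the question of [17]. The inequalities

$$\omega(s)/s\le\omega'(s)\le\omega(2s)/s \tag{10}$$

show that $T(s)=\int_0^sdt/\omega'(t)$ is finite if and only if $\int_0t\,dt/\omega(t)$ is finite.

**Theorem 3.1.** *Under $\mathbf{H_1}$ or $\mathbf{H_2}$ the following are equivalent:*

i) *some summable sequence of stepsizes is attaining;*

ii) *$\displaystyle\int_0\frac{s\,ds}{\omega(s)}<\infty$;*

iii) *every solution of $\dot x\in-\partial f(x)$ that starts in $D_f$ close enough to $\mathcal{S}$ reaches $\mathcal{S}$ in finite time.*

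*Suppose they hold and $\mathcal{S}$ is a singleton. Let $\sigma^*(s)$ be the infimum of $\sum\lambda_n$ over the stepsizes for which $d(x_n)\to0$ whenever $f(x_0)\le\omega(s)$. Then $\sigma^*(s)\sim T(s)$ as $s\to0$.*

**Proof.** Take $\kappa$, a small $s_0$ and $x_0$ as in Theorem 1.6 ii), and write $s_n=s_n(\kappa)$. By (4) and the monotonicity of $\omega'$,

$$\int_{s_n}^{s_0}\frac{dt}{\omega'(t)}\le\kappa\sigma_n,\qquad\text{while}\qquad s_n\le\kappa\,d(x_n). \tag{11}$$

If i) holds, we get $T(s_0)\le\kappa\sigma$, which gives ii).

If iii) holds, let $x(\tau)\in\mathcal{S}$ for the solution starting at $x_0$. By the exponential formula [4], the result of $n$ proximal steps of size $\tau/n$ tends to $x(\tau)$. Then (11) gives $T(s_0)\le\kappa\tau$, and ii) holds again.

Assume ii). Along a solution of $\dot x\in-\partial f(x)$ we have $\frac12\frac{d}{dt}d(x)^2=\langle\dot x,x-Px\rangle\le-\omega(d(x))$ almost everywhere, which implies iii). Next set $t_n=\kappa^{-n}s_0$ and

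$$\lambda_n=\kappa\,\frac{t_{n-1}-t_n}{\omega'(t_n)}\le\kappa^2\int_{t_{n+1}}^{t_n}\frac{dt}{\omega'(t)}.$$

Then $s_n(1/\kappa)=t_n\to0$ and $\sum\lambda_n\le\kappa^2T(s_0)$. By Proposition 1.2 the stepsizes $8\lambda_n$ are attaining, which proves i).

These estimates and Theorem 1.6 i) also give $T(s_0)/\kappa\le\sigma^*(s_0)\le\kappa^2T(s_0)$ for small $s_0$. If $\mathcal{S}$ is a singleton, $\kappa$ is arbitrarily close to $1$. □

The next result determines all summable attaining stepsizes. Its assumption on $\omega$ is automatic under $\mathbf{H_2}$, and under $\mathbf{H_1}$ when $f$ is semialgebraic.

**Theorem 3.2.** *Assume $\mathbf{H_1}$ or $\mathbf{H_2}$, let $\omega(s)\sim\mu s^p$ with $\mu>0$, and let $\{\lambda_n\}\in\ell^1$.*

i) *If $p=1$, the stepsizes are attaining.*

ii) *If $p\ge2$, they are not attaining.*

iii) *If $1<p<2$, they are attaining if and only if there are integers $0=n_0<n_1<\cdots$ such that*

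$$\sum_{j=1}^\infty(p-1)^j\log\frac1{\sigma_{n_j}-\sigma_{n_{j-1}}}<\infty. \tag{12}$$

**Proof.** If $p=1$, then $\omega'(0)>0$, so $s_1(1/8)=0$ for small $s_0$ and Proposition 1.2 applies. Part ii) follows from Theorem 3.1.

Let $\alpha=p-1\in(0,1)$. By (10), $\omega'(s)$ lies between two positive multiples of $s^\alpha$ near $0$. In particular the scalar sequences are positive and (4) is an equality. Given $\{n_j\}$, write $\Lambda_j=\sigma_{n_j}-\sigma_{n_{j-1}}$. Since $\Lambda_j\to0$, the terms in (12) are eventually positive.

Suppose (12) holds, and let $s_n=s_n(1/8)$. There is $c_1>0$, independent of the small number $s_0$, such that $s_{n-1}-s_n\ge c_1\lambda_ns_n^\alpha$. Summing over a block we get

$$s_{n_{j-1}}\ge c_1\Lambda_j\,s_{n_j}^\alpha.$$

By (12), the numbers $t_j=\prod_{i>j}(c_1\Lambda_i)^{\alpha^{i-j-1}}$ are positive and finite. They satisfy $t_{j-1}=c_1\Lambda_jt_j^\alpha$, and $t_j\le c_1\Lambda_{j+1}$ for large $j$. If $s_0\le t_0$, induction gives $s_{n_j}\le t_j\to0$. By Proposition 1.2 the stepsizes are attaining.

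Conversely, suppose they are attaining. By Theorem 1.6 ii), $s_n=s_n(\kappa)\to0$ for some small $s_0\in(0,1]$. Also $s_{n-1}-s_n\le c_2\lambda_ns_n^\alpha$ for some $c_2\ge1$. Starting from $n_0=0$, let $n_j$ be the first index with $s_{n_j}\le s_{n_{j-1}}/2$, and put $r_j=s_{n_j}$.

If $r_j\ge r_{j-1}/4$, summing over the block gives

$$r_{j-1}/2\le c_2\Lambda_jr_{j-1}^\alpha\le4c_2\Lambda_jr_j^\alpha.$$

If $r_j<r_{j-1}/4$, the last step of the block gives

$$r_{j-1}/4\le s_{n_j-1}-s_{n_j}\le c_2\Lambda_jr_j^\alpha.$$

In both cases $r_{j-1}\le8c_2\Lambda_jr_j^\alpha$. With $L_j=\log(1/r_j)\ge0$ this reads

$$\log(1/\Lambda_j)\le\log(8c_2)+L_{j-1}-\alpha L_j.$$

Multiply by $\alpha^{j-1}$ and sum. The last two terms telescope, so the partial sums are at most $L_0+\log(8c_2)/(1-\alpha)$. This proves (12). □

For regular stepsizes no grouping is needed.

**Corollary 3.3.** *In case* iii) *of Theorem 3.2, suppose that $\lambda_{n+1}/\lambda_n$ converges. Then the stepsizes are attaining if and only if*

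$$\sum_{n=1}^\infty(p-1)^n\log\frac1{\lambda_n}<\infty.$$

**Proof.** This is (12) with $n_j=j$, so it is sufficient. If the ratio has a positive limit, then $\log(1/\lambda_n)=\mathcal{O}(n)$ and the series converges. If the limit is $0$, every grouping satisfies $\Lambda_j\le\sum_{k\ge j}\lambda_k=\mathcal{O}(\lambda_j)$, so (12) implies that the series converges. □

**Example 3.4.** In case iii) all summable power and geometric sequences are attaining. The stepsizes $\lambda_n=C\exp(-b^n)$, with $b>1$, are attaining exactly when $b<1/(p-1)$, whatever the value of $C>0$.

This applies to $f(u)=\int_\Omega|\nabla u|^p$ on $L^2(\Omega)$, with domain $W^{1,p}_0(\Omega)$. Here $\Omega\subset\mathbf{R}^k$ is bounded and open and $\max\{1,2k/(k+2)\}<p<2$, so that $\mathbf{H_2}$ follows from the Sobolev inequality. Thus (12) describes the time grids on a bounded interval for which the implicit Euler scheme for the $p$-Laplace evolution extinguishes all small data. □

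**Remark 3.5.** Let $f$ be semialgebraic on $\mathbf{R}^m$ with $\mathcal{S}$ compact, but not necessarily a polytope. Then $\omega$ is still a profile with $\omega(s)\sim\mu s^p$, and the sufficient conditions in Theorem 3.2 remain valid. If $p\ge2$, there are points outside $\mathcal{S}$ and arbitrarily close to it with $f\le Cd^2$. By (3), stepsizes with $\sigma<1/C$ are not attaining. Hence attaining stepsizes with arbitrarily small sum exist if and only if $p<2$. □

## 4. Algorithm termination and the role of the hypotheses

Condition (B) is the classical sufficient condition for finite termination. Its necessity is known for even functions on the real line with a unique minimizer [2, Proposition 3.1]. The following converse does not use definability.

**Theorem 4.1.** *Let $H=\mathbf{R}^m$ and let $\mathcal{S}$ be a polyhedron. The following are equivalent:*

i) *condition* (B) *holds;*

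ii) *for some stepsizes, every proximal sequence with $d(x_0)$ small enough reaches $\mathcal{S}$ in finitely many steps;*

iii) *every sequence of stepsizes is attaining.*

**Proof.** Under (B) we have $\|y_1\|\ge r$ if $x_1\notin\mathcal{S}$, while $\lambda_1\|y_1\|\le d(x_0)$ by (2). So $x_1\in\mathcal{S}$ when $d(x_0)<r\lambda_1$, which gives ii) and iii).

For the converse we make two observations. First, let $F$ be a face of $\mathcal{S}$. A subgradient at a point of $\operatorname{ri}F$ is orthogonal to $F$, so $\partial f$ has a constant value $C_F$ on $\operatorname{ri}F$. The support function of $C_F$ is lower-semicontinuous. It is positive on the unit vectors of the closed cone generated by $C_F$, since a closed cone meets its polar only at $0$. By compactness it is at least some $r>0$ on those vectors, and we can use the same $r$ for all faces. If a proximal step leads from $x\notin\mathcal{S}$ to $\mathcal{S}$, then $x-Px$ is a positive multiple of an element of $\partial f(Px)$. The subdifferential inequality then gives $f(x)\ge r\,d(x)$.

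Second, the ratio $f/d$ does not increase along a proximal sequence outside $\mathcal{S}$. Indeed, let $f(x_{n-1})<\infty$ and $t=f(x_n)/f(x_{n-1})$. Apply (2) to $u=Px_{n-1}+t(x_{n-1}-Px_{n-1})$. We get $\|x_{n-1}-x_n\|\le(1-t)d(x_{n-1})$, and so $d(x_n)\ge t\,d(x_{n-1})$.

Now assume (B) fails. There is a point with $f<rd$. Moving it toward its projection gives points $u_n$ with $f(u_n)<r\,d(u_n)$ and $d(u_n)\to0$. By the two observations, no proximal sequence starting at one of them enters $\mathcal{S}$. Thus ii) fails.

To contradict iii), set $\lambda_1=1$. Given $\lambda_1,\dots,\lambda_n$, let $z_n\notin\mathcal{S}$ be the $n$-th iterate from $u_n$. Choose $\lambda_{n+1}\le\lambda_n/2$ with $8\lambda_{n+1}f(u_n)\le d(z_n)^2$. Since $\sigma-\sigma_n\le2\lambda_{n+1}$, inequality (3) keeps all later iterates from $u_n$ within $d(z_n)/2$ of $z_n$. These stepsizes are not attaining. □

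**Example 4.2.** *Finite dimension is needed in Theorem 4.1.* We modify [17, Example 3.3]. On $\ell^2$ let $f(x)=\sum_k|x^k|/k$ if $|x^k|\le1/k$ for all $k$, and $f(x)=\infty$ otherwise. With $\lambda_n\equiv1$ we have $x_2=0$ for every $x_0$. Condition (B) fails along the coordinate axes. □

**Example 4.3.** *The polytope cannot be replaced by a disk.* Fix a unit vector $e\in\mathbf{R}^2$ and let

$$f(x)=(\langle e,x\rangle-1)_++g(x),\qquad g(x)=\max_{\|u\|=1}\|u-e\|\,(\langle u,x\rangle-1)_+.$$

This function is convex and semialgebraic, and $\mathcal{S}$ is the unit disk. At $x=e+te^\perp$ with $t>0$, only vectors with $\|u-e\|<2t$ contribute to $g$. Hence $f(x)\le2t\,d(x)$, so (B) fails and $p>1$.

Nevertheless $x_2\in\mathcal{S}$ whenever $d(x_0)<\min\{\lambda_1,\lambda_2^2,1/4\}$. To see this, suppose $\langle e,x_1\rangle>1$. For small $t>0$, every unit vector $u$ with $\langle u,x_1-te\rangle>1$ makes an angle less than $\pi/4$ with $x_1-te$, and so does $e$. Thus $\langle u,e\rangle\ge0$, and $f(x_1-te)\le f(x_1)-t$. This gives $\|y_1\|\ge1$, contrary to $\lambda_1\|y_1\|\le d(x_0)$.

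So $\langle e,x_1\rangle\le1$. If $x_1\notin\mathcal{S}$ and $u=x_1/\|x_1\|$, then

$$d(x_1)\le\|x_1\|(1-\langle e,u\rangle)\le\|u-e\|^2.$$

Together with $d(x_1)\le\lambda_2^2$ this gives $d(x_1)\le\lambda_2\|u-e\|$. Since $\partial f(u)$ contains $tu$ for $0\le t\le\|u-e\|$, we get $x_2=u$. The conclusions of Theorems 1.6, 3.2 and 4.1 therefore fail for $f$. □

**Example 4.4.** *Definability is needed in Theorem 3.1, even in the plane and with a unique minimizer.* We construct a function with flat valleys at infinitely many scales, such that each steepest descent trajectory runs along at most one of them.

Let $u_i=(\cos\frac{i\pi}3,\sin\frac{i\pi}3)$ for $i=0,1,2,3$. Call an index $k$ *slow* if $k=8j-6$ for some $j\ge1$, and in that case set $\theta_k=j2^{-k}$. Set $\theta_k=1$ otherwise. Let $a_k=4^{-k^2}$, $\rho_k=2^{-k}a_k$ and

$$g_k(x)=\begin{cases}a_k\|x\|&\text{if $k$ is odd},\\ a_k\big(\operatorname{dist}(x,\mathbf{R}_+u_i)+\theta_k\|x\|\big)&\text{if }k=8j-6+2i,\ 0\le i\le3.\end{cases}$$

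We have $4a_{k+1}\le\theta_k\theta_{k+1}a_k$, and so

$$\tfrac12\theta_ka_k\|x\|\le g_k(x)-g_{k+1}(x)\le2a_k\|x\|.$$

Put $\beta_k=\theta_ka_k\rho_{k+1}/2$, $E_1=\mathbf{R}^2$ and $E_{k+1}=\{g_k-g_{k+1}\le\beta_k\}$. Then $\overline B(0,\theta_k\rho_{k+1}/4)\subset E_{k+1}\subset\overline B(0,\rho_{k+1})$, so these sets decrease to $\{0\}$. Define the convex function

$$f=\sup_k\Big(g_k-\sum_{l\ge k}\beta_l\Big).$$

On $E_k\setminus E_{k+1}$ the terms are nondecreasing up to the index $k$ and then decrease strictly to $0$. So $f$ equals the $k$-th term there, and $\mathcal{S}=\{0\}$. For $k=8j-6$ and $\rho_k/8\le s\le\rho_k/4$ we have $\omega(s)\le f(su_0)\le\theta_ka_ks$. Therefore

$$\int_0\frac{s\,ds}{\omega(s)}\ge\sum_j\frac1{8j}=\infty.$$

Consider the flow of $g_k$, for $k\ge2$. One of $g_{k-1},g_k$ is a multiple of the norm. By homogeneity, $g_{k-1}$ decreases along this flow at a rate of at least $\theta_{k-1}\theta_ka_{k-1}a_k$, while $g_k$ decreases at a rate of at most $4a_k^2$. So the flow leaves $E_k$ invariant. Since $\partial g_k\subset\partial f$ on $E_k\setminus E_{k+1}$, the trajectory of $f$ follows the flow of $g_k$ until it enters $E_{k+1}$. We call this its $k$-th stage.

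If $k$ is not slow, $\|x\|$ decreases at a rate of at least $a_k$, and the stage lasts at most $2^{-k}$. If $k=8j-6$, the distance to $\mathbf{R}_+u_0$ decreases at a rate of at least $a_k$ until it vanishes. The trajectory then moves along this ray with speed $\theta_ka_k$. So it spends at most $2^{-k}$ off the ray and at most $1/j$ on it.

Odd stages preserve directions. An even stage with vector $u_i$ preserves the directions at an angle of at least $\pi/2$ from $u_i$. If it is not slow and is entered at the angle $\pi/3$ from $u_i$, it is left along $\mathbf{R}_+u_i$. Indeed, $\|x\|-\operatorname{dist}(x,\mathbf{R}_+u_i)$ stays constant until the ray is met, and this constant is at least $(1-\sqrt3/2)\rho_k/4>\rho_{k+1}$.

Consequently, a trajectory that leaves a slow stage along $u_0$ is turned successively to $u_1$, $u_2$ and $u_3=-u_0$. In each later cycle of eight stages it keeps the direction $u_3$, except for a turn to $u_2$ and back. It never returns to $\mathbf{R}_+u_0$. Every trajectory starting in $E_k$ thus reaches $0$ by the time $T_k=2^{1-k}+8/k$.

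Choose $2\le k_1<k_2<\cdots$ with $\sum_iT_{k_i}<\infty$. Proximal mappings are nonexpansive, so the convergence in the exponential formula is uniform on compact sets. Hence sufficiently many equal steps with sum $T_{k_i}$ map $E_{k_i}$ into $E_{k_{i+1}}$. Concatenating them gives summable attaining stepsizes, although the integral diverges. □

**Remark 4.5.** Examples 4.3 and 4.4 show that outside our hypotheses the growth function does not decide which stepsizes are attaining. We do not know a necessary and sufficient condition for a definable function with a curved minimizing set. □
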